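\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Open Question}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\pE}{\widetilde{\mathbf E}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}

\begin{document}
\title{Robust Learning under Mixtures of Unimodal Distributions\\ via Covariance Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a polynomial-time approximation scheme for agnostically learning functions of a constant number of halfspaces under arbitrary mixtures of unimodal distributions. For every fixed $c>0$, the algorithm achieves error $(1+c)\opt+\eps$. Its running time is polynomial in the dimension, $1/\eps$, the number of components, and the standard deviation of their log-densities. The components are unknown, may overlap arbitrarily, and need not have any finite moment. In particular, the result covers all mixtures of polynomially many logconcave distributions, although estimating such a mixture is believed to be intractable. The algorithm also tests its own assumption: on any distribution whatsoever, it either rejects or meets the error guarantee.

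Our main tool is a game that replaces the estimation of a hidden logconcave component. A player proposes second-moment matrices, and an opponent answers with sum-of-squares evidence that they are wrong. We show that if the component has weight $\alpha$, then with probability $\poly(\alpha)$ an efficient player leaves the opponent without an answer after $O(\log(1/\alpha))$ rounds. We then build an opponent that runs out of answers only by finding a low-rank approximation of all halfspaces on part of the sample.
\end{abstract}

\section{Introduction}

This paper asks how much must be assumed about the distribution of the examples in order to learn simple geometric concepts from adversarially labeled data. We begin with what is known, and then describe three settings that existing methods do not reach.

\paragraph{Functions of Halfspaces and Distributional Assumptions}
Let $\cH_K$ be the class of functions $g(h_1(x),\dots,h_K(x))$ on $\R^d$, where the $h_i$ are halfspaces with arbitrary thresholds and $g:\{\pm1\}^K\to\{\pm1\}$ is arbitrary. An agnostic learner receives samples from a distribution $D$ on $\R^d\times\{\pm1\}$. It must output $h$ whose error $\err_D(h)=\Pr[h(x)\ne y]$ competes with $\opt=\inf_{f\in\cH_K}\err_D(f)$.

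With no assumption on the marginal $D_x$, constant-factor approximation is believed to be hard even for $K=1$ \cite{Dan16}. The standard assumption is logconcavity. Under it, polynomial regression achieves $\opt+\eps$ in time $d^{2^{\poly(K/\eps)}}$ \cite{KKMS08,KKM13}, and one halfspace can be learned to error $O(\opt)+\eps$ in polynomial time \cite{ABL17,Zhe26}. On the sphere, error $(1+c)\opt+\eps$ is achievable for one halfspace \cite{Dan15}.

Diakonikolas, Kane and Ma \cite{DKM26} recently obtained error $(1+c)\opt+\eps$ for $\cH_K$ and other multi-index models, under every logconcave marginal, in time $\poly(d)2^{\mathrm{polylog}(1/\eps)}$. Subsequent work \cite{DIKM26} handles marginals that are smooth with respect to the standard Gaussian. Both algorithms compare the data with a \emph{single} logconcave reference that they can sample from. This suggests the following question.

\begin{center}
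\fbox{\parbox{0.88\textwidth}{\centering\emph{Is efficient robust learning possible when the marginal is far from logconcave,\\ and its logconcave parts are hidden from the learner?}}}
\end{center}

\paragraph{Example 1: Mixtures}
Data drawn from $k$ populations is naturally modeled as a mixture of $k$ logconcave distributions. One could try to estimate the mixture and then learn on each component. Already for Gaussian components, the first step has Statistical Query complexity $d^{\Omega(k)}$ \cite{DKS17}.

\begin{question}\label{q:mix}
Can $\cH_K$ be robustly learned under mixtures of $k$ logconcave distributions in time polynomial in $d$ and $k$, with no separation assumption?
\end{question}

\paragraph{Example 2: Unimodal Distributions}
A density is \emph{unimodal} if its superlevel sets are convex. This keeps the shape of a logconcave density but places no restriction on its decay. Polynomial approximation of halfspaces fails already for tails $\exp(-|t|^{0.99})$ \cite{BS15}. Balcan and Zhang \cite{BZ17} learn homogeneous halfspaces under isotropic $s$-concave densities with $s\ge-1/(2d+3)$, a range that excludes the Cauchy distribution.

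\begin{question}\label{q:uni}
Does unimodality suffice for robust learning, with no moment assumption?
\end{question}

\paragraph{Example 3: Testing the Assumption}
A testable learner \cite{RV23} may reject its input, but must be correct whenever it accepts. The tester of \cite{DKM26} is designed for one known logconcave marginal. Testers that accept a whole family of marginals are known for homogeneous halfspaces under Poincar\'e distributions \cite{GKSV23}, and for Gaussian-smooth marginals \cite{DIKM26}.

\begin{question}\label{q:test}
Is there one testable learner that accepts all the marginals of Examples 1 and 2?
\end{question}

\subsection{Our Results}

One algorithm answers all three questions. Its running time is governed by the following parameter.

\begin{definition}[Logconcave Cover]\label{def:cover}
A distribution $P$ on $\R^d$ is \emph{$(M,\beta)$-covered} if there are at most $M$ logconcave distributions $\mu_j$ and disjoint sets $\Omega_j$ such that
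\[
\mu_j\le M P\ \text{ everywhere},\qquad P\le M\mu_j\ \text{ on }\Omega_j,\qquad P\big(\textstyle\bigcup_j\Omega_j\big)\ge1-\beta .
\]
\end{definition}

\subsubsection{General Algorithmic Result}

\begin{theorem}[Informal; see Theorem~\ref{thm:main}]
For every $K$ and $c>0$ there are a constant $C$ and an algorithm running in time $(2dM/\eps)^C$ with the following behavior. On every distribution $D$, with high probability it either rejects or outputs a hypothesis with error at most $(1+c)\opt+\eps$. If $D_x$ is $(M,\eps/C)$-covered, then with high probability it does not reject.
\end{theorem}

\paragraph{Discussion}
The algorithm is not given the cover and never recovers it. The theorem also holds for partial classification in the sense of \cite{DKM26}. It has two limitations. The exponent $C$ comes from a compactness argument, and we give no explicit bound on it. Also, unlike \cite{DKM26}, we do not treat multi-index models with curved boundaries.

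\subsubsection{Algorithmic Applications for Concrete Distributions}

\begin{theorem}[Logconcave Mixtures]\label{thm:mix}
Fix $K$ and $c>0$. Under any mixture of $k$ logconcave distributions, $\cH_K$ is testably learnable to error $(1+c)\opt+\eps$ in time $\poly(d,k,1/\eps)$.
\end{theorem}

There is no dependence on the weights, means or covariances of the components. We know of no earlier bound of this form, even for noiseless intersections of two halfspaces.

\begin{theorem}[Unimodal Mixtures]\label{thm:uni}
Fix $K$ and $c>0$. Let $D_x$ be a mixture of $k$ unimodal densities $f_i$ with $\mathrm{Var}_{x\sim f_i}[\log_2f_i(x)]\le\Delta^2$. Then $\cH_K$ is testably learnable to error $(1+c)\opt+\eps$ in time $\poly(d,k,\Delta,1/\eps)$.
\end{theorem}

The parameter $\Delta$ is affine invariant, and it remains polynomial when the density ranges over exponentially many values. For example, if $V$ is convex and $b>0$ is fixed, a density $V^{-(d+b)}$ has $\Delta=O(d)$ \cite{FLM20}. This includes the multivariate Cauchy and Student distributions.

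\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Result}&\textbf{Distribution}&\textbf{Time}&\textbf{Error}\\
\midrule
\cite{KKM13}&Logconcave&$d^{2^{\poly(1/\eps)}}$&$\opt+\eps$\\
\cite{DKM26}&Logconcave&$\poly(d)2^{\mathrm{polylog}(1/\eps)}$&$(1+c)\opt+\eps$\\
\cite{DIKM26}&Gaussian-smooth&$\poly(d)2^{\mathrm{polylog}(1/\eps)}$&$(1+c)\opt+\eps$\\
Theorem~\ref{thm:mix}&Mixture of $k$ logconcave&$\poly(d,k,1/\eps)$&$(1+c)\opt+\eps$\\
Theorem~\ref{thm:uni}&Mixture of $k$ unimodal&$\poly(d,k,\Delta,1/\eps)$&$(1+c)\opt+\eps$\\
\bottomrule
\end{tabular}
\caption{Agnostic learning of $\cH_K$, for fixed $K$ and $c$.}
\end{table}

\subsection{Technical Overview}

\paragraph{From Learning to Compression}
We follow the plan of \cite{DKM26}: by smooth boosting \cite{Fel10}, it suffices to learn weakly under every distribution $\nu\le D_x/\alpha$. By the equivalence of learning and refutation \cite{Vad17,KL18}, it then suffices to distinguish true labels from random ones on a single sample of size $n$. We do so by computing, without the labels, a subspace of $\R^n$ of dimension much smaller than $n$ that nearly contains every halfspace.

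\paragraph{Patches and Objections}
We assemble this subspace from \emph{patches}. A patch is a weighted part of the sample on which every halfspace is approximated by a low-degree polynomial, after each point is moved slightly. Once a second-moment matrix $\Sigma$ is chosen to normalize the halfspaces, finding a patch is a convex problem. If no large patch exists, the dual solution is a pseudo-expectation over halfspaces, which we call an \emph{objection}. The difficulty is to choose $\Sigma$.

\paragraph{What an Objection Reveals}
A density increment argument finds a convex region on which the uncovered points resemble a logconcave distribution $\mu$. This is a one-branch version of the partition in \cite{DKM26}, and we use it only in the analysis. We show that every objection exposes a difference between $\Sigma$ and the second moments of $\mu$. For this we need logconcave distributions to look anti-concentrated to pseudo-expectations of constant degree. Certificates of anti-concentration were introduced in \cite{KKK19,RY20}, and certificates of quasi-polynomial size for several non-Gaussian families appear in \cite{BKRTV24}. We prove the statement we need using Eldan's stochastic localization \cite{Eld13} and the recent bounds of \cite{Let26,Sto26}.

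\paragraph{The Covariance Game}
List-decoding the covariance of a component of weight $\alpha$ takes time $d^{\poly(1/\alpha)}$ with known methods \cite{IK22}. We only need a matrix that draws no objection. We keep a distribution $\rho$ on unlabeled points, propose its second moments, and turn each objection into a random reweighting. A reweighting that brings $\rho$ closer to the hidden component by $\delta$ in relative entropy is guessed with probability $e^{-O(\delta)}$. The initial distance is $O(\log(1/\alpha))$, so all the guesses are right with probability $\poly(\alpha)$. The branching resembles the multifilter of \cite{DKS18}, and the reweightings use Gaussian rounding of pseudo-expectations as in \cite{BKS14}.

\subsection{Organization}
Section~\ref{sec:setup} states the main theorem. Section~\ref{sec:sos} constructs the approximating polynomials, Section~\ref{sec:game} analyzes the game, and Section~\ref{sec:compress} gives the compression algorithm. Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:app} derives the applications.

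\section{Setup and Statement of the Main Result}\label{sec:setup}

\paragraph{Notation}
We identify $x\in\R^d$ with $(1,x)\in\R^{d+1}$, so halfspaces are $\sign(w\cdot x)$ with $w\ne0$. Logconcave distributions are assumed to have densities on $\R^d$. We write
\[
m_q^\mu(w)=\E_{x\sim\mu}(w\cdot x)^q,\qquad v_\mu=m_2^\mu .
\]
Constants may depend on $K$ and $c$. We count real arithmetic operations. Convex programs are solved to inverse-polynomial accuracy; our thresholds have enough slack that we suppress these errors.

\paragraph{Basics on Pseudo-Expectations}
A degree-$\ell$ pseudo-expectation $\pE$ is a linear functional on polynomials in $w$ of degree at most $\ell$, with $\pE1=1$ and $\pE p^2\ge0$. It \emph{satisfies} $w^\top\Sigma w=1$ if it vanishes on multiples of $w^\top\Sigma w-1$. Pseudo-expectations obey Cauchy--Schwarz, and one can optimize over them in time $(d+1)^{O(\ell)}$.

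We write $p\preceq p'$ if $p'-p$ is a sum of squares. Nonnegative univariate polynomials and nonnegative binary forms are sums of squares. Since $m_{2j}-m_j^2$ is a variance, induction gives
\begin{equation}\label{eq:jensen}
v^{q/2}\preceq m_q\quad\text{and}\quad v^q\preceq m_q^2\qquad(q=2,4,8,\dots).
\end{equation}

\begin{fact}\label{fact:lc}
Let $\mu$ be logconcave.
\begin{enumerate}
\item \cite{CW01} For a polynomial $p$ of degree $q$ and $j\ge1$, $\|p\|_{L^j(\mu)}\le C_{q,j}\|p\|_{L^1(\mu)}$.
\item \cite{Sto26} For a universal constant $C_0$ and all even $q$, $m^\mu_q\preceq(C_0q)^qv_\mu^{q/2}$.
\item \cite{Let26}; see \cite[Eq.~(11)]{BKL26}. If $X\sim\mu$ is isotropic in $\R^d$, then $\|\E[(u\cdot X)XX^\top]\|_F^2\le8|u|^2$.
\end{enumerate}
\end{fact}

Item 2 is stated in \cite{Sto26} for centered vectors. Our affine form follows from $(a+b)^q\preceq2^q(a^q+b^q)$.

\paragraph{Our Main Result}
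In partial learning \cite{DKM26}, $D$ is a distribution on $\R^d\times\{0,\pm1\}$. Errors are measured under $D_f$, which is $D$ conditioned on $y\ne0$. Ordinary agnostic learning is the case $\alpha=1$ below.

\begin{theorem}[Testable Agnostic Partial Learning]\label{thm:main}
For every $K\ge1$ and $c\in(0,1)$ there are a constant $C$ and an algorithm with the following guarantee. It receives $M\ge1$, $\alpha,\eps\in(0,1]$, and samples from any $D$ with $\Pr[y\ne0]\ge\alpha$. It runs in time $(2dM/(\alpha\eps))^C$, and with probability at least $9/10$:
\begin{enumerate}
\item (Soundness.) It rejects, or outputs an efficiently evaluable $h$ with $\err_{D_f}(h)\le(1+c)\opt_{D_f}(\cH_K)+\eps$.
\item (Completeness.) If $D_x$ is $(M,\alpha\eps/C)$-covered, it does not reject.
\end{enumerate}
\end{theorem}

\section{Approximating Halfspaces under Pseudo-Expectations}\label{sec:sos}

In this section we show that one fixed polynomial approximates the sign function under every logconcave distribution, even when $w$ is pseudo-distributed. The only requirement is that $w$ be correctly normalized.

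\begin{definition}[Fitting]
Let $\ell\ge4$ be a power of two. A pseudo-expectation of degree at least $\ell$ \emph{$\ell$-fits} $\mu$ if $\pE(v_\mu-1)^{\ell/2}\le\ell^{-\ell/2}$.
\end{definition}

\begin{theorem}\label{thm:poly}
For every $K\ge1$ and $\eta\in(0,1)$ there are univariate polynomials $F$ and $Q$, a number $L\ge1$, and a power of two $\ell\ge\deg Q\ge4$ such that:
\begin{enumerate}
\item $Q\ge0$, $Q''\ge-L$, and $|\sign(s)-F(t)|^{2K}\le G(s,t):=Q(t)+L(s-t)^2$ for all $s,t\in\R$.
\item If $\mu$ is logconcave, in any dimension, and $\pE$ $\ell$-fits $\mu$, then $\pE\,\E_\mu Q(w\cdot x)\le\eta$.
\end{enumerate}
\end{theorem}

We let the degree tend to infinity, so that $w\cdot x$ becomes a true random variable, and show that this variable has no atom at zero. To do so we split $\mu$ into logconcave pieces that are narrow but not degenerate.

\begin{lemma}\label{lem:loc}
Let $\mu$ be isotropic, logconcave and compactly supported, and let $t>0$. There is a random logconcave distribution $\mu_t$ with $\E\mu_t=\mu$ whose covariance $A_t$ satisfies $\E A_t\preceq e^{-t}I$ and $\E A_t^{-1}\preceq e^{9t}I$.
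\end{lemma}

\begin{proof}
The process of \cite{Eld13} is a martingale of logconcave distributions starting at $\mu$, with
\[
dA_t=A_t^{1/2}\Big(\sum_iH_i\,dB_i-I\,dt\Big)A_t^{1/2}.
\]
Here $B$ is a Brownian motion and $H_i=\E[Y_iYY^\top]$, where $Y$ is $\mu_t$ put in isotropic position. Fact~\ref{fact:lc}(3) says that $\sum_iH_i^2\preceq8I$. By It\^o's formula, the drift of $A_t^{-1}$ is
\[
A_t^{-1/2}\Big(I+\sum_iH_i^2\Big)A_t^{-1/2}\preceq9A_t^{-1}.
\]
So $e^tu^\top A_tu$ and $e^{-9t}u^\top A_t^{-1}u$ are nonnegative local supermartingales for every $u$, which gives both bounds.
\end{proof}

\begin{lemma}\label{lem:limit}
Suppose that $\ell_n\to\infty$, each $\mu_n$ is logconcave, and $\pE_n$ $\ell_n$-fits $\mu_n$. Along a subsequence, the numbers $\pE_nm_q^{\mu_n}$ converge for all $q$ to the moments of a law $\cL$ on $\R$. Every such \emph{limit law} has even moments at most $(C_0q)^q$ and satisfies $\cL(\{0\})=0$.
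\end{lemma}

\begin{proof}
We drop the index $n$. By repeated Cauchy--Schwarz, $|\pE(v-1)^{2^i}|\le\ell^{-2^i}$ whenever $1\le2^i\le\ell/2$. Since $t^2+t^{2^i}\pm t^j\ge0$ for $2\le j\le2^i$, it follows that
\begin{equation}\label{eq:vone}
\pE f(v)\to f(1)\quad\text{for every univariate polynomial }f .
\end{equation}
This is the only consequence of fitting that we use. We may therefore restrict each $\mu$ to a sufficiently large ball. After an affine change of variables, $X\sim\mu$ is isotropic. Writing $w=(b,u)$, we have $w\cdot x=b+u\cdot X$ and $v=b^2+|u|^2$.

\emph{Passing to the limit.} Fix $t>0$. Draw $\mu_t$ from Lemma~\ref{lem:loc}, and then draw $X_1,X_2,\dots$ independently from $\mu_t$. Put $\xi_i=b+u\cdot X_i$, and consider the functional $g\mapsto\pE\,\E\,g(b,\xi_1,\xi_2,\dots)$ on polynomials. It is nonnegative on each fixed square once $n$ is large. By Fact~\ref{fact:lc}(2) and \eqref{eq:vone}, for even $q$ its values on $b^q$ and $\xi_i^q$ are at most $1+o(1)$ and $(C_0q)^q+o(1)$. Cauchy--Schwarz then bounds all mixed moments, so the functionals converge along a subsequence.

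By Nussbaum's theorem \cite[Ch.~14]{Sch17}, a functional that is nonnegative on squares and has this moment growth is represented by a unique law. Polynomials are dense in $L^4$ of that law, because each variable has an exponential moment. We thus obtain true random variables $b,\xi_1,\xi_2,\dots$, with $b^2\le1$ and the $\xi_i$ exchangeable. Since $\E\mu_t=\mu$, the moments of $\xi_1$ are the limits of $\pE m_q^\mu$. This proves that limit laws exist. It also shows that, starting from a sequence that defines $\cL$, we have $\xi_1\sim\cL$ for every choice of $t$.

\emph{Four relations.} Let $C_1=(4C_0)^4$. For polynomials $g=g(\xi_3,\xi_4,\dots)$ and $f=f(b)$, the limit satisfies
\begin{align}
\E[g^2\xi_1^4]&\le C_1\E[g^2\xi_1^2\xi_2^2],\label{eq:a}\\
\E(\xi_1-\xi_2)^2&\le2e^{-t},\label{eq:b}\\
\big(\E[g\,(1-b^2)]\big)^2&\le e^{9t}\,\E[g^2(\xi_1-\xi_2)^2],\label{eq:c}\\
\E[f\,(\xi_1-b)^2]&=\E[f\,(1-b^2)].\label{eq:d}
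\end{align}
Indeed, \eqref{eq:a} is Fact~\ref{fact:lc}(2) for $\mu_t$, multiplied by $g^2$. Given $\mu_t$, the mean of $(\xi_1-\xi_2)^2$ is $2u^\top A_tu$, which gives \eqref{eq:b}. For \eqref{eq:c}, apply Cauchy--Schwarz to $g|u|^2=\langle gA_t^{1/2}u,A_t^{-1/2}u\rangle$ and use the bound on $\E A_t^{-1}$. Relation \eqref{eq:d} is isotropy. In the last two relations we replaced $|u|^2$ by $1-b^2$, which is allowed because $\pE(v-1)^2\to0$. By density, all the relations extend to bounded measurable $g$ and $f$.

\emph{No atom.} By de Finetti's theorem, the $\xi_i$ are independent samples from a random law $\pi$, which is a function of $\xi_3,\xi_4,\dots$. Taking $g=\mathbf 1\{\pi=\delta_0\}$ in \eqref{eq:c} shows that $b^2=1$ on the event $\pi=\delta_0$. Taking $f=\mathbf 1\{b^2=1\}$ in \eqref{eq:d} shows that $\xi_1=b\ne0$ on the event $b^2=1$. Hence $\pi\ne\delta_0$ almost surely.

By \eqref{eq:a}, $\int s^4d\pi\le C_1(\int s^2d\pi)^2$ almost surely. Cauchy--Schwarz now gives $\pi(\R\setminus\{0\})\ge1/C_1$. Using \eqref{eq:b}, for every $r>0$,
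\[
\cL(\{0\})/C_1\le\Pr[\xi_1=0,\ \xi_2\ne0]\le\cL(\{0<|s|\le r\})+2e^{-t}/r^2 .
\]
Let $t\to\infty$ and then $r\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
By a diagonal argument, every sequence of limit laws has a subsequence that converges to a limit law in moments, and hence weakly. No limit law has an atom at zero. So there is $\delta>0$ such that $\cL([-2\delta,2\delta])\le\eta/(20\cdot16^K)$ for all limit laws $\cL$. The moment bounds also give $\E_\cL e^{a|t|}\le4$ for $a=1/(2eC_0)$.

We use Bernstein's weighted approximation theorem (see \cite{Lub07}): for any $a',\eta'>0$, a continuous function of polynomial growth is pointwise within $\eta'e^{a'|t|}$ of some polynomial. Let $\psi(t)$ be $t/\delta$ clipped to $[-1,1]$, and choose $F$ with $|F-\psi|^{2K}\le\eta e^{a|t|}/(80\cdot4^K)$. Let $\chi:\R\to[0,1]$ be continuous, equal to $1$ on $[-\delta,\delta]$ and to $0$ outside $[-2\delta,2\delta]$. Put $f=16^K\chi+4^K|F-\psi|^{2K}$. Then $\E_\cL f\le\eta/10$. Since $\sign(s)=\psi(t)$ whenever $|t|\ge\delta>|s-t|$,
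\[
|\sign(s)-F(t)|^{2K}\le f(t)+16^K(s-t)^2/\delta^2 .
\]

It remains to majorize $f$ by a polynomial. Choose $B$ and $j\ge1$ with $f\le Bt^{2j}$ for $|t|\ge1$. Choose $r\ge1$ so that $\E_\cL[Bt^{2j+2}/r^2]\le\eta/10$ for all $\cL$. Approximating $\sqrt f$ gives a polynomial $p$ with $\E_\cL p^2\le\eta/4$ for all $\cL$, and with $f\le2p^2+\eta/10$ on $[-r,r]$. Then
\[
Q=2p^2+\eta/10+Bt^{2j+2}/r^2
\]
satisfies $Q\ge f$ and $\E_\cL Q\le0.7\eta$. Item 1 holds for large $L$. If item 2 failed for every large $\ell$, Lemma~\ref{lem:limit} would give a limit law with $\E_\cL Q\ge\eta$, a contradiction.
\end{proof}

\section{The Covariance Game}\label{sec:game}

Fix a power of two $\ell\ge4$. In each round of the game, the player proposes a positive definite matrix $\Sigma$. The opponent either accepts it, which ends the game, or answers with a degree-$2\ell$ pseudo-expectation satisfying $w^\top\Sigma w=1$. Constants in this section depend only on $\ell$.

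\begin{theorem}\label{thm:game}
There is a randomized player that, given $H\ge1$ and samples from $P$, runs in time $(de^H)^{O(1)}$ and has the following guarantee. Let $\mu\le e^HP$ be a logconcave distribution fixed in advance, and suppose that no answer of the opponent $\ell$-fits $\mu$. Then some proposal is accepted with probability at least $e^{-O(H)}$.
\end{theorem}

The player keeps a distribution $\rho$ on a sample $T$ from $P$. To \emph{scale} a set $B$ by $\theta$ is to multiply $\rho$ by $\theta$ on $B$ and renormalize.

Given $\pE$, we view polynomials in $w$ as vectors with inner product $\pE[pp']$. Let $\phi$ map points to such vectors. A \emph{random cut along $\phi$} draws a centered Gaussian process $(p(x))_{x\in T}$ with covariance $\langle\phi(x),\phi(x')\rangle$ and a uniform $r\in[-R,R]$. It then scales $B=\{p>r\}$ by $e^{-\kappa}$.

\begin{lemma}\label{lem:cut}
Let $a\ge1$, $R=80a^2$ and $\kappa\le1/(80aR)$. Let $\rho$ and $\hat\mu$ be distributions on $T$ with $\E_\rho|\phi|^2\le a$, $\E_{\hat\mu}|\phi|^2\le a$ and $|\E_\rho\phi-\E_{\hat\mu}\phi|\ge1/a$. Then $\rho(B)\ge\hat\mu(B)+\kappa$ with probability at least $\kappa$.
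\end{lemma}

\begin{proof}
With probability at least $0.3$, $\E_\rho p-\E_{\hat\mu}p\ge1/(2a)$. With probability at least $0.9$, $\E_\rho p^2+\E_{\hat\mu}p^2\le20a$. Suppose both hold. Clipping $p$ to $[-R,R]$ changes it by at most $p^2/R$, so
\[
\int_{-R}^R\big(\rho(p>r)-\hat\mu(p>r)\big)\,dr\ge\frac1{4a}.
\]
The integrand is at most $1$, so it is at least $1/(16aR)$ on a $1/(16aR)$ fraction of the interval.
\end{proof}

A random cut needs bounded second moments. Before making a proposal, the player therefore enforces bounds on the moments of $\rho$, doubling the degree each time. Algorithm~\ref{alg:game} uses large constants $t_2,t_4,\dots,t_\ell$, chosen in this order, with $b_2=1$ and $b_{2q}=2t_q$. After these we choose $s_0$ large, then $\zeta$ small, and finally the constants $a,R,\kappa$ of Lemma~\ref{lem:cut}.

\begin{algorithm}[h]
\caption{\textsc{CovariancePlayer}}\label{alg:game}
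Draw a sample $T$ of size $m=(de^H)^{O(1)}$ from $P$, and let $\rho$ be uniform on $T$. Repeat the following at most $O(m^2(H+\log m))$ times.
\begin{enumerate}
\item Delete the points with $\rho(x)<e^{-m(H+1+\log m)}$ and renormalize. Set $\Sigma=\E_\rho xx^\top$, and stop if it is singular.
\item Look for the least $q\in\{2,4,8,\dots,\ell\}$ for which some degree-$2q$ pseudo-expectation satisfying $w^\top\Sigma w=1$ has $\pE m^\rho_{2q}>b_{2q}^{2q}$. If there is none, go to step 4.
\item Let $\|x\|=(\pE(w\cdot x)^{2q})^{1/(2q)}$. Let $t$ be the least number in $\{2^it_q:i\ge0\}$ with $\beta:=\rho(\|x\|>t)\ge t^{-4q}$. Make one of the following moves and return to step 1.
\begin{enumerate}
\item With probability $1-\beta/2$, scale $\{\|x\|>t\}$ by $1/2$.
\item Otherwise, if $t\ge t_q^5$, let $t'$ be the largest $2^it_q\le t^{1/4}$, and scale $\{\|x\|\le t'\}$ by $1/t'$.
\item Otherwise, make a random cut along $\phi(x)=(w\cdot x)^q/\max(\|x\|,\sqrt{t_q})^q$.
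\end{enumerate}
\item Propose $\Sigma$. If the opponent answers with $\pE$, define $\|x\|$ as above with $q=\ell$. With equal probability, scale $\{\|x\|\le s_0/2\}$ by $e^{-\kappa}$, or make a random cut along $\phi(x)=(w\cdot x)^2$.
\end{enumerate}
\end{algorithm}

The number $t$ in step 3 exists. Otherwise, summing over dyadic scales would give $\pE m^\rho_{2q}=\E_\rho\|x\|^{2q}\le t_q^{2q}+1\le b_{2q}^{2q}$.

\begin{proof}[Proof of Theorem~\ref{thm:game}]
\emph{The hidden sample.} For the analysis, mark each $x\in T$ with probability $e^{-H}(d\mu/dP)(x)$. The marked points are independent samples from $\mu$. Let $\hat\mu$ be uniform on them. With probability at least $1/2$, there are at least $me^{-H}/2$ marked points and
\begin{equation}\label{eq:sample}
|\E_{\hat\mu}p-\E_\mu p|\le\zeta\,\E_\mu p\quad\text{for all nonnegative polynomials $p$ of degree at most }10\ell .
\end{equation}
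To see \eqref{eq:sample}, apply Chebyshev's inequality to an orthonormal basis of these polynomials in $L^2(\mu)$, and use Fact~\ref{fact:lc}(1). We condition on this event.

Consider any $\|\cdot\|$ used by the algorithm, and define $s$ by $s^{2q}=\E_\mu\|x\|^{2q}=\pE m_{2q}^\mu$. Let $k(x,x')=\pE(w\cdot x)^q(w\cdot x')^q$. Since $q$ is even, $0\le k(x,x')\le\|x\|^q\|x'\|^q$. There is $c_1\in(0,1)$, depending only on $\ell$ as long as $\zeta\le1/2$, such that for all $\lambda>0$,
\begin{equation}\label{eq:props}
\hat\mu(\|x\|>\lambda s)\le\frac{\lambda^{-10q}}{c_1},\qquad\hat\mu(\|x\|>s/2)\ge c_1,\qquad\E_{x,x'\sim\hat\mu}k(x,x')\ge c_1s^{2q}.
\end{equation}
The first two bounds are the Markov and Paley--Zygmund inequalities for the polynomial $\|x\|^{2q}$, using \eqref{eq:sample} and Fact~\ref{fact:lc}(1). For the third, apply \eqref{eq:sample} in each variable. Then use $\pE(m_q^\mu)^2\ge\pE v_\mu^q\ge(2C_0q)^{-2q}s^{2q}$, which follows from \eqref{eq:jensen} and Fact~\ref{fact:lc}(2).

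\emph{The potential.} Let $\Psi=\mathrm{KL}(\hat\mu\|\rho)\ge0$. Initially $\Psi\le H+1$. Scaling $B$ by $\theta$ changes $\Psi$ by
\[
\hat\mu(B)\log(1/\theta)+\log\big(1-(1-\theta)\rho(B)\big).
\]
In particular, if $\rho(B)\ge\hat\mu(B)+\kappa$, then scaling $B$ by $e^{-\kappa}$ lowers $\Psi$ by at least $\kappa^2/2$.

We claim that each iteration without acceptance has a \emph{right move}: for some $\delta>0$, an outcome of probability at least $e^{-O(\delta)}$ that lowers $\Psi$ by at least $\delta$. There are five cases.

\emph{Step 3 with $s\le\sqrt t$.} By \eqref{eq:props}, $\hat\mu(\|x\|>t)\le t^{-5q}/c_1\le\beta/10$. So move (a) lowers $\Psi$ by at least $\beta/4$. Its probability is at least $e^{-\beta}$.

\emph{Step 3 with $s>\sqrt t$ and $t\ge t_q^5$.} By minimality of $t$, $\rho(\|x\|>t')\le1/t'$. Since $t'\le s/2$, we have $\hat\mu(\|x\|>t')\ge c_1$. So move (b) changes $\Psi$ by at most
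\[
(1-c_1)\log t'+\log(2/t')\le-(c_1/2)\log t'.
\]
Its probability is $\beta/2\ge(2t')^{-16q}/2$.

\emph{Step 3 with $s>\sqrt t$ and $t<t_q^5$.} Move (c) has constant probability, and $|\phi|\le1$. By Lemma~\ref{lem:cut}, it suffices to separate the two means of $\phi$.

The functional $p\mapsto\pE[m_q^\rho p]/\pE m_q^\rho$ is a degree-$q$ pseudo-expectation satisfying $w^\top\Sigma w=1$. By minimality of $q$, or by the constraint itself when $q=2$, we get $\pE(m_q^\rho)^2\le b_q^q\,\pE m_q^\rho\le b_q^{2q}$. As $k\ge0$, this gives $|\E_\rho\phi|^2\le b_q^{2q}/t_q^q$.

Now take $\lambda^q=16/c_1$. Pairs containing a point with $\|x\|>\lambda s$ contribute at most $8\lambda^{-q}s^{2q}=c_1s^{2q}/2$ to $\E_{\hat\mu\otimes\hat\mu}k$. On the remaining pairs, $\langle\phi(x),\phi(x')\rangle\ge k(x,x')/(\lambda s)^{2q}$. Hence $|\E_{\hat\mu}\phi|^2\ge c_1^3/512$. For large $t_q$, the two means are a constant distance apart.

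\emph{Step 4 with $s>s_0$.} Step 2 found no violation, so $\E_\rho\|x\|^{2\ell}\le b_{2\ell}^{2\ell}$. For large $s_0$ this gives $\rho(\|x\|>s_0/2)\le c_1/2$. On the other hand, $\hat\mu(\|x\|>s_0/2)\ge c_1$. Taking $\kappa\le c_1/2$, the first option of step 4 is right.

\emph{Step 4 with $s\le s_0$.} Write $v=v_\mu$. By \eqref{eq:jensen}, $\pE v^\ell\le s_0^{2\ell}$. Since $\pE$ does not $\ell$-fit $\mu$,
\[
\ell^{-\ell}<\big(\pE(v-1)^{\ell/2}\big)^2\le\pE(v-1)^2\cdot\pE(v-1)^{\ell-2}\le O(1)\cdot\pE(v-1)^2 .
\]
By \eqref{eq:sample}, $\pE(v_{\hat\mu}-1)^2\ge\pE(v-1)^2-2\zeta(\pE v^2+\pE v)$, which is at least a positive constant for small $\zeta$. For $\phi(x)=(w\cdot x)^2$, the left side equals $|\E_{\hat\mu}\phi-\E_\rho\phi|^2$, because $\E_\rho\phi=w^\top\Sigma w$. Also $|\phi(x)|^2\le\|x\|^4$ has bounded mean under both distributions. Lemma~\ref{lem:cut} applies, and the claim is proved.

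\emph{Conclusion.} By backward induction on the number of remaining iterations, from any state all later moves are right with probability at least $e^{-O(\Psi)}$. Consider a run on which every move is right.

On this run $\E_{\hat\mu}\log(1/\rho)\le H+1+\log m$ at all times, so no marked point is deleted. Hence deletions do not increase $\Psi$, and $\Sigma$ stays nonsingular. Every move other than 3(a) lowers $\Psi$ by at least a constant, so there are $O(H)$ such moves. The renormalization in a right move multiplies weights by at most $e^{O(\delta)}$, for a total factor of $e^{O(H)}$. Each point is therefore halved at most $O(m(H+\log m))$ times before it is deleted. Since each move 3(a) halves some point, the run does not reach the iteration limit. It must end with an accepted proposal.
\end{proof}

\section{Compressing Halfspaces on a Sample}\label{sec:compress}

The main result of this section is the following.

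\begin{theorem}[Compression]\label{thm:compress}
For every $K$ and $c$ there are a constant $C$ and an algorithm \textsc{Compress} as follows. It receives $M$, $\alpha$, points $x_1,\dots,x_n$, and samples from $P$, and runs in time $\poly(n,d,M/\alpha)$.
\begin{enumerate}
\item It fails, or outputs a subspace $\cV\subseteq\R^n$ of dimension at most $N=(2dM/\alpha)^C$ that is within Euclidean distance $c\sqrt n/8$ of $(f(x_i))_{i\le n}$ for every $f\in\cH_K$.
\item If $P$ is $(M,\alpha/C)$-covered, $n\ge N$, and the $x_i$ are independent samples from some $\nu\le P/\alpha$, then it fails with probability at most $0.01$.
\end{enumerate}
\end{theorem}

Fix $\eta>0$ with $K4^K(41\eta)^{1/(2K)}\le c/8$, and take $F,Q,L,G,\ell$ from Theorem~\ref{thm:poly}. For a pseudo-expectation $\pE$ of degree $2\ell$, put $W=\pE ww^\top$ and
\[
\Phi(x)=\inf_{z\in\R^{d+1}}\pE\,G(w\cdot x,w\cdot z),\qquad Z(x)=Lx^\top Wx,\qquad U=Z-\Phi .
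\]
Thus $\Phi(x)$ is the approximation error at $x$ when $x$ may be moved to any point $z$ at a quadratic cost. We have $0\le\Phi(x)\le\pE Q(w\cdot x)$. The reason for allowing the move is that
\[
U(x)=\sup_z\big(2Lx^\top Wz-Lz^\top Wz-\pE Q(w\cdot z)\big)
\]
is convex. Taking $z=0$ shows that $U\ge-Q(0)$.

\subsection{Finding a Patch or an Objection}

\begin{lemma}\label{lem:patch}
Given $\Sigma\succ0$, weights $r_i\in[0,1]$ and $\tau>0$, one can compute one of the following in time $\poly(n,d,1/\tau)$.
\begin{itemize}
\item A \emph{patch}: weights $\lambda_i\in[0,r_i]$ and points $z_i$ such that $\sum_i\lambda_i\ge\tau n/4$, and $\sum_i\lambda_iG(w\cdot x_i,w\cdot z_i)\le40\eta\sum_i\lambda_i$ whenever $w^\top\Sigma w=1$.
\item An \emph{objection}: a degree-$2\ell$ pseudo-expectation satisfying $w^\top\Sigma w=1$, for which the points with $\Phi(x_i)<10\eta$ have total $r$-weight at most $\tau n$.
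\end{itemize}
\end{lemma}

\begin{proof}
Change coordinates so that $\Sigma=I$. Let $\mathcal P$ be the convex set of degree-$2\ell$ pseudo-expectations that satisfy $|w|^2=1$ and have $W\succeq I/(2d+2)$. Consider the payoff
\[
\frac1n\sum_i\lambda_i\big(20\eta-\pE\,G(w\cdot x_i,w\cdot z_i)\big).
\]
It is linear in $\pE$. Since $Q''+2L$ is a sum of squares, $\pE G$ is convex in $z_i$. So a best response $(\lambda,z)$ can be computed, and its payoff is $\frac1n\sum_ir_i(20\eta-\Phi(x_i))_+$. As $Q(t)\ge t^2-O(1)$, a best response has $\lambda_i>0$ only if $|x_i|,|z_i|=O(\sqrt d)$. The payoff therefore has polynomially bounded coefficients.

Run online gradient descent over $\mathcal P$ against best responses. If some payoff is at most $10\eta\tau$, the current $\pE$ is an objection. Otherwise, stop when the average regret is at most $5\eta\tau$. Average the $\lambda_i$ over the rounds, and average the $z_i$ with weights $\lambda_i$. By convexity, the result has payoff at least $5\eta\tau$ against all of $\mathcal P$. As $\pE G\ge0$, this gives $\sum_i\lambda_i\ge\tau n/4$. For a unit vector $w$, the equal mixture of the point mass at $w$ and the uniform distribution on the sphere lies in $\mathcal P$. This gives the second property.
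\end{proof}

\subsection{Objections Do Not Fit the Hidden Component}

A \emph{test set} is a closed halfspace, or a set $\{U\le r\}$ for some $\pE$ and $r$. Test sets are convex. They are defined by one universally quantified polynomial inequality of constant degree with $\poly(d)$ parameters. By quantifier elimination, they have VC dimension $\poly(d)$ \cite{GJ95}.

We say that $\nu$ is \emph{$\Lambda$-flat} with respect to $\mu$ if $\nu(B)\le\mu(B)+\Lambda$ for every test set $B$. The set where $\Phi$ is large is not convex, but the next lemma shows that flatness still controls it.

\begin{lemma}\label{lem:flat}
There is a constant $\Lambda\in(0,1)$ with the following property. If $\mu$ is logconcave, $\nu$ is $\Lambda$-flat with respect to $\mu$, and $\pE$ $\ell$-fits $\mu$, then $\nu(\Phi\ge10\eta)<1/2$.
\end{lemma}

\begin{proof}
Let $a=1/(16(L+Q(0)))$, and choose $\Lambda$ with $12\Lambda^{2/3}<a\eta$. Fitting gives $\pE v_\mu\le2$, so $a\E_\mu Z\le1/8$.

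We first compare the means of $e^{-aZ}$. For $g\sim N(0,2aLW)$ we have $e^{-aZ(x)}=\E_g\cos(g\cdot x)$. For fixed $g$, flatness on halfspaces implies that the distribution functions of $g\cdot x$ under $\nu$ and $\mu$ differ by at most $\Lambda$. Clipping $g\cdot x$ to $[-r,r]$ and integrating by parts gives
\[
|\E_\nu\cos(g\cdot x)-\E_\mu\cos(g\cdot x)|\le2r\Lambda+4\mu(|g\cdot x|>r)+4\Lambda .
\]
Since $\E_g\E_\mu(g\cdot x)^2\le1$, the choice $r=\Lambda^{-1/3}$ yields
\begin{equation}\label{eq:laplace}
|\E_\nu e^{-aZ}-\E_\mu e^{-aZ}|\le10\Lambda^{2/3}.
\end{equation}

Next, $e^{-aU}\le2$, and its superlevel sets are test sets. Hence $\E_\nu e^{-aU}\le\E_\mu e^{-aU}+2\Lambda$. The difference $\Gamma=e^{-aU}-e^{-aZ}$ therefore satisfies $\E_\nu\Gamma<\E_\mu\Gamma+a\eta$. Moreover,
\[
a\Phi e^{-aZ}\le\Gamma\le a\Phi e^{-aU}\le2a\Phi .
\]
Theorem~\ref{thm:poly} gives $\E_\mu\Phi\le\eta$, and so $\E_\nu\Gamma<3a\eta$.

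By \eqref{eq:laplace}, $\E_\nu(1-e^{-aZ})\le1/8+1/16$. If $\nu(\Phi\ge10\eta)\ge1/2$, then $\E_\nu\Gamma\ge10a\eta(1/2-3/16)>3a\eta$, a contradiction.
\end{proof}

We now find a flat piece inside any large part of the sample. Let $J$ be the least integer with $(1+\Lambda)^J>4M^2/(\alpha\eta)$, and set
\[
\tau=\frac{\Lambda^J\eta}{4M},\qquad H=\log\frac{M^2}{\alpha\tau}.
\]
Both $1/\tau$ and $e^H$ are $(2M/\alpha)^{O(1)}$.

\begin{lemma}\label{lem:increment}
Under the hypotheses of Theorem~\ref{thm:compress}(2), the following holds with probability at least $0.995$ over the $x_i$. For all weights $r_i\in[0,1]$ with $\sum_ir_i\ge\eta n$, there is a logconcave $\mu\le e^HP$ such that no objection for these weights, for any $\Sigma$, $\ell$-fits $\mu$.
\end{lemma}

\begin{proof}
Let $(\mu_j,\Omega_j)$ be the cover. For large $C$, two events hold with probability at least $0.995$. First, at most $\eta n/2$ points lie outside $\bigcup_j\Omega_j$. Second, by the VC bound, for every $j$ and every intersection $R$ of at most $J$ test sets,
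\begin{equation}\label{eq:vc}
\tfrac1n\#\{i:x_i\in R\cap\Omega_j\}\le\nu(R\cap\Omega_j)+\tau\le(M/\alpha)\mu_j(R)+\tau .
\end{equation}

Given the weights, choose $j$ so that the measure $\sigma(B)=\frac1n\sum_{x_i\in B\cap\Omega_j}r_i$ has total mass at least $\eta/(2M)$. Start with $R=\R^d$. While some test set $B$ has $\sigma(B\mid R)>\mu_j(B\mid R)+\Lambda$, replace $R$ by $R\cap B$.

Each step multiplies $\sigma(R)$ by at least $\Lambda$. So during the first $J$ steps $\sigma(R)\ge2\tau$, and \eqref{eq:vc} gives $\sigma(R)\le(2M/\alpha)\mu_j(R)$. Each step also multiplies $\sigma(R)/\mu_j(R)$ by at least $1+\Lambda$. By the choice of $J$, the process stops in fewer than $J$ steps.

Let $\mu=\mu_j(\cdot\mid R)$. It is logconcave because $R$ is convex. Since $\mu_j(R)\ge\alpha\tau/M$, we have $\mu\le e^HP$. By construction, $\sigma(\cdot\mid R)$ is $\Lambda$-flat with respect to $\mu$. Any objection has $\sigma(\Phi<10\eta)\le\tau\le\sigma(R)/2$. By Lemma~\ref{lem:flat}, it does not $\ell$-fit $\mu$.
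\end{proof}

\subsection{From Patches to a Subspace}

\begin{proof}[Proof of Theorem~\ref{thm:compress}]
Start with $r_i=1$ for all $i$. While $\sum_ir_i\ge\eta n$, play the game of Theorem~\ref{thm:game} with Lemma~\ref{lem:patch} as the opponent. The opponent accepts if it finds a patch, and otherwise answers with an objection. Repeat the game, with fresh samples from $P$, up to $e^{O(H)}\log(1000/\tau)$ times. If a patch is found, replace $r$ by $r-\lambda$ and continue. Otherwise fail.

At most $4/\tau$ patches are found. The distribution $\mu$ of Lemma~\ref{lem:increment} is determined before the fresh samples are drawn. So Theorem~\ref{thm:game} and a union bound give item 2.

For item 1, let $(\Sigma_j,\lambda^j,z^j)$ be the patches. Let $\cV_1$ be the span of the all-ones vector and the vectors $(\lambda_i^j\,p(z_i^j))_{i\le n}$, over all patches $j$ and all monomials $p$ of degree at most $\deg F$. Output the span $\cV$ of the coordinatewise products of $K$ vectors from $\cV_1$. Its dimension is $(2dM/\alpha)^{O(1)}$.

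Let $h=\sign(w\cdot x)$ and $w_j=w/\sqrt{w^\top\Sigma_jw}$. The vector $\tilde h_i=\sum_j\lambda_i^jF(w_j\cdot z_i^j)$ lies in $\cV_1$. Since $r_i+\sum_j\lambda^j_i=1$, convexity and Theorem~\ref{thm:poly}(1) give
\[
|h(x_i)-\tilde h_i|^{2K}\le r_i+\sum_j\lambda_i^j\,G(w_j\cdot x_i,w_j\cdot z_i^j).
\]
The average of the right side over $i$ is at most $41\eta$. Thus, in norms normalized by $n$, $\|h-\tilde h\|_{2K}\le(41\eta)^{1/(2K)}$ and $\|\tilde h\|_{2K}\le2$.

Every $f\in\cH_K$ is a multilinear polynomial in $h_1,\dots,h_K$ with at most $2^K$ coefficients, each of absolute value at most $1$. Substituting the $\tilde h$'s gives a vector in $\cV$. By telescoping and H\"older's inequality, its normalized Euclidean distance from $f$ is at most $K4^K(41\eta)^{1/(2K)}\le c/8$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} and Testable Learning}\label{sec:main}

We use Feldman's booster in the form proved in \cite[Appendix B]{DKM26}.

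\begin{fact}[\cite{Fel10,DKM26}]\label{fact:boost}
Let $a\in(0,1/2)$ and $\gamma,\eps>0$, and let $D$ be a distribution on $\R^d\times\{\pm1\}$. There is an efficient algorithm that makes $\poly(1/\gamma,1/\eps)$ calls to a weak learner. Each call is on a distribution $D'$ obtained from $D$ by rejection sampling with acceptance probability at least $\eps$. Suppose that each call with $\opt_{D'}\le1/2-a$ returns, with probability $99\%$, a hypothesis of error at most $1/2-\gamma$. Then with probability $99\%$ the output has error at most $\opt_D/(1-2a)+\eps$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Fact~\ref{fact:boost} to $D_f$ with $a=c/4$, so that $1/(1-2a)\le1+c$. Every call has a marginal $\nu\le D_x/(\alpha\eps)$. We run \textsc{Compress} with $P=D_x$, with $\alpha\eps$ in place of $\alpha$, and with $n=\lceil1000N/c^2\rceil$.

\emph{The test.} At each call, estimate the probability that \textsc{Compress} succeeds on $n$ samples from $\nu$, and reject if the estimate is below $0.95$. Use enough repetitions that, with probability $99\%$, all the estimates are accurate to $0.03$. Completeness follows from Theorem~\ref{thm:compress}(2). For soundness, it remains to give a weak learner whenever \textsc{Compress} succeeds with probability at least $0.9$. We assume nothing else about the marginal.

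\emph{A distinguisher.} Given $n$ labeled examples, run \textsc{Compress} on the points. Say \emph{yes} if it succeeds and the label vector $y$ satisfies $|\mathrm{proj}_\cV\,y|\ge c\sqrt n/8$.

Suppose the examples come from $D'$ and $\opt_{D'}\le1/2-c/4$. Some $f\in\cH_K$ has $\E[yf(x)]\ge0.4c$. With probability at least $0.99$, $\sum_iy_if(x_i)\ge cn/4$. By Theorem~\ref{thm:compress}(1), this sum is at most $\sqrt n\,|\mathrm{proj}_\cV\,y|+cn/8$. So the answer is yes with probability at least $0.89$.

Suppose instead that the labels are independent uniform signs. They are then independent of $\cV$, so $\E|\mathrm{proj}_\cV\,y|^2\le N$. The answer is yes with probability at most $64N/(c^2n)\le0.1$.

\emph{A weak learner.} We apply the hybrid argument of \cite{Vad17,KL18}. Let $p_i$ be the probability of yes when the first $i$ labels are true and the others are random. Then $p_n-p_0\ge1/2$.

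Choose a uniform $i\in[n]$ and a uniform sign $b$. Draw truly labeled examples for the positions before $i$, and randomly labeled examples for the positions after $i$. Fix these, together with all coins and samples used by \textsc{Compress}. Define $h(x)=b$ if the distinguisher says yes with $(x,b)$ in position $i$, and $h(x)=-b$ otherwise.

Let $A_i(x,b)$ be the probability of yes given $i$, $x$ and $b$. Averaged over our choices,
\[
\E[yh(x)]=\E_i\,\E_{D'}\big[A_i(x,y)-A_i(x,-y)\big]=2\,\E_i[p_i-p_{i-1}]\ge1/n .
\]
So $h$ has correlation at least $1/(2n)$ with probability at least $1/(2n)$. We draw $O(n)$ such hypotheses and keep the best on a validation sample. With probability $99\%$, it has error at most $1/2-1/(8n)$. Each hypothesis is evaluated by one run of \textsc{Compress}. Fact~\ref{fact:boost} with $\gamma=1/(8n)$ completes the proof.
\end{proof}

\section{Algorithmic Applications to Concrete Distributions}\label{sec:app}

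It remains to construct logconcave covers. We first cut a unimodal density into layers.

\begin{lemma}\label{lem:uni}
Let $f$ be a unimodal density with $\mathrm{Var}_{x\sim f}[\log_2f(x)]\le\Delta^2$. For every $\beta\in(0,1)$, it is $(O((1+\Delta)\beta^{-3/2}),\beta)$-covered.
\end{lemma}

\begin{proof}
By Chebyshev's inequality, there are $a>0$ and an integer $m=O(1+\Delta/\sqrt\beta)$ such that $a<f(x)\le2^ma$ with probability at least $1-\beta/2$. For $0\le j<m$, put
\[
B_j=\{f>2^ja\},\qquad\Omega_j=\{2^ja<f\le2^{j+1}a\},\qquad u_j=2^ja\cdot\mathrm{vol}(B_j)\le1 .
\]
The set $\Omega_j$ has probability at most $2u_j$. Discard the indices with $u_j<\beta/(4m)$, which loses probability at most $\beta/2$. For each remaining $j$, let $\mu_j$ be uniform on the convex set $B_j$. Then $\mu_j\le f/u_j\le(4m/\beta)f$ everywhere, and $f\le2u_j\mu_j\le2\mu_j$ on $\Omega_j$.
\end{proof}

\begin{lemma}\label{lem:mix}
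Let $\beta\in(0,1)$. Any mixture $P=\sum_{i\le k}p_iP_i$ of $(M,\beta)$-covered distributions is $(k^2M/\beta,(k+1)\beta)$-covered.
\end{lemma}

\begin{proof}
Partition the space into sets $S_i$ on which $p_iP_i$ has the largest density, so that $P\le kp_iP_i$ on $S_i$. Discard the indices with $p_i<\beta/k^2$, which loses probability at most $\beta$. For each remaining $i$, let $(\mu_{ij},\Omega_{ij})$ be the cover of $P_i$, and use the pairs $(\mu_{ij},\Omega_{ij}\cap S_i)$. Then $\mu_{ij}\le MP/p_i\le(k^2M/\beta)P$ everywhere, and $P\le kM\mu_{ij}$ on $\Omega_{ij}\cap S_i$. The uncovered part of $S_i$ has probability at most $kp_i\beta$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:mix} and~\ref{thm:uni}]
Let $C$ be the constant of Theorem~\ref{thm:main}, and put $\beta=\eps/(C(k+1))$. A logconcave distribution is $(1,\beta)$-covered, and Lemma~\ref{lem:uni} covers a unimodal one. By Lemma~\ref{lem:mix}, the marginal is $(M,\eps/C)$-covered, with $M=\poly(k,1/\eps)$ in the first case and $M=\poly(k,\Delta,1/\eps)$ in the second. Apply Theorem~\ref{thm:main} with $\alpha=1$.
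\end{proof}

\end{document}
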